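# PCTL Satisfiability Stays Undecidable with Imperfect Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Satisfiability for PCTL is undecidable, but the known proofs rest on exact equalities between probabilities, which a physical source of randomness cannot guarantee. We ask whether decidability returns when a model must be a finite coin-tossing machine that stays correct with imperfect coins. It does not. No algorithm separates the formulas that have no model from those that have, for every $\delta<\frac12$ and every $m$, a finite implementation that is correct whenever each toss has a probability within $\delta$ of $\frac12$. This probability may depend on the state, the time and the last $m$ outcomes. The result holds for formulas that negate only atomic propositions and use only strict lower bounds on until. We also consider Santha–Vazirani sources, which may depend on the whole history, with the entire formula evaluated under one source. The existence of an implementation that tolerates some positive bias is then $\Sigma^0_1$-complete. For each fixed rational bias $0<\delta<\frac12$ it is $\Pi^1_1$-complete, even if at most two states are allowed.

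## 1 Introduction

PCTL [12] is the standard branching-time logic for Markov chains. Its satisfiability problem is decidable for the qualitative fragment [5] and for several quantitative fragments [6, 14]. For the full logic, Chodil and Kučera proved that finite satisfiability is undecidable [7] and that general satisfiability is $\Sigma^1_1$-hard [8].

Bertrand, Fearnley and Schewe [3] argued that a designer needs more than satisfiability: the model must be one that can be built. They proposed *simple Markov chains*, which are finite machines driven by a fair coin, and gave a procedure that searches for such a chain up to a given size.

Their argument can be taken a step further, because real coins are not fair. The formulas of [7, 8] impose exact equalities between probabilities throughout the model, and an arbitrarily small bias can falsify them. For hybrid systems, undecidability that depends on such precision can disappear once the system is required to withstand noise [9, 1], although this depends on the notion of robustness [13]. One might hope for the same here, and in particular for a computable bound at which the search of [3] can stop. We therefore study the following question.

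> Can we decide whether a PCTL formula has an implementation that works with imperfect coins?

**Results**

Our main result, Theorem 7, is that the answer is negative even across a very wide gap. From a Turing machine we compute a formula. If the machine does not halt, then the formula has no model, finite or infinite. If it halts, then the formula has a finite implementation that stays correct when the probability of each toss is moved anywhere in, say, $[0.01,0.99]$. The probabilities may vary with the state, the time and a bounded number of recent outcomes. The implementation depends only on the formula and on the bounds imposed on the noise.

The proof has two parts. First, we prove undecidability for formulas built from literals, conjunction, disjunction and $\mathbb P_{>\lambda}(\cdot\,\mathcal U\,\cdot)$. From [7] we borrow the device of storing numbers as probabilities and relating consecutive numbers through a two-step event over cyclically coloured states. Our fragment, however, has neither equalities nor almost-sure invariants. We let models violate the intended invariant, and make each violation cost at least as much as it gains.

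Second, we construct a network of coins in which, whatever the biases are, *some* state closely imitates a prescribed finite acyclic chain. The biases determine which state this is. The final formula asks that such a state be reached.

We then turn to the sources of Santha and Vazirani [18], whose bias may depend on the entire history. Deciding whether some implementation tolerates some positive bias is $\Sigma^0_1$-complete (Proposition 9). For every fixed positive rational bias below $\frac12$, the problem is $\Pi^1_1$-complete (Theorem 10). The reason is that such a source can hide an arbitrary Markov chain in the low-order digits of its probabilities, where a formula can read it.

**Consequences for bounded satisfiability**

With fair coins, the search up to a given size is NP-complete in the joint size of formula and model [3]. If each state has its own coin of unknown constant bias, this search is still effective. It has no computable stopping point, however, even for formulas that are promised to tolerate a bias of $0.49$. With Santha–Vazirani sources of a fixed positive bias, already the search among two-state machines is highly undecidable.

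All of these results concern perturbations of the model. The thresholds in the formula are never relaxed.

## 2 Preliminaries

### 2.1 Markov chains

▶ **Definition 1** (Markov chain). A Markov chain $\mathcal M=(S,\mathbf P,\iota,L)$ consists of a finite or countable set $S$ of states, a stochastic matrix $\mathbf P$ over $S$, an initial state $\iota$, and a map $L$ from states to sets of atomic propositions.

We write $\Pr^s$ for the usual measure on the infinite paths from $s$. Distances between distributions are measured in total variation.

### 2.2 PCTL

▶ **Definition 2** (PCTL). State formulas $\phi$ and path formulas $\tau$ are given by

$$\phi::=\top\mid a\mid\phi\wedge\phi\mid\neg\phi\mid\mathbb P_{\bowtie\lambda}\tau,\qquad \tau::=\bigcirc\phi\mid\phi\,\mathcal U\,\phi\mid\phi\,\mathcal U^{\le n}\phi,$$

where $a$ is an atomic proposition, ${\bowtie}\in\{<,\le,=,\ge,>\}$, $\lambda\in[0,1]$ is rational, and $n\in\mathbb N$.

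A path $s_0s_1\cdots$ satisfies $\bigcirc\phi$ if $s_1\models\phi$. It satisfies $\phi\,\mathcal U\,\phi'$ if some $s_i$ satisfies $\phi'$ and all earlier states satisfy $\phi$. The bounded until also requires $i\le n$. A state $s$ satisfies $\mathbb P_{\bowtie\lambda}\tau$ if $\Pr^s(\tau)\bowtie\lambda$, and $\mathcal M$ is a model of $\phi$ if $\iota\models\phi$. We abbreviate $\top\,\mathcal U\,\phi$ by $\Diamond\phi$, and $\mathbb P_{=0}\Diamond\neg\phi$ by $\mathbb P_{=1}\Box\phi$. Probabilistically bisimilar states satisfy the same formulas [2].

▶ **Definition 3** (Open formulas). A formula is *open* if it is built from $\top$, atomic propositions and their negations using only $\wedge$, $\vee$ and $\mathbb P_{>\lambda}(\cdot\,\mathcal U\,\cdot)$.

## 3 Setting and problem statement

We describe the simple Markov chains of [3] in a way that separates the machine from its coins.

▶ **Definition 4** (Coin chain). A *coin chain* $\mathcal C$ has a finite set of labelled states, each with a $0$-successor and a $1$-successor, which may coincide. Each state is *real* or *hidden*. There is a real initial state, and some real state is reachable from every state.

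Hidden states perform auxiliary tosses and are invisible to formulas. A word $w\in\{0,1\}^*$ of outcomes is called a *history*. It leads from the initial state to a state $s(w)$, and we call $w$ real if $s(w)$ is real.

▶ **Definition 5** (Source). Let $0\le\delta<\frac12$. A *source of bias $\delta$* is a function $\sigma:\{0,1\}^*\to[\frac12-\delta,\frac12+\delta]$, where $\sigma(w)$ is the probability that the toss after $w$ gives $1$. Relative to a coin chain, the source

- is *static* if $\sigma(w)$ depends only on $s(w)$;
- has *look-back $m$* if $\sigma(w)$ depends only on $s(w)$, on $|w|$, and on the last $m$ letters of $w$.

We speak of *adaptive* sources when no restriction is imposed.

A coin chain and a source define a Markov chain $\mathcal C[\sigma]$. Its states are the real histories, each labelled like the state it leads to, and its initial state is the empty history. A transition consists of tossing until the next real history is reached. This happens almost surely, because each outcome has probability at least $\frac12-\delta$.

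▶ **Definition 6** (Implementation). A coin chain $\mathcal C$ *implements $\phi$ against* a class of sources if $\mathcal C[\sigma]\models\phi$ for every $\sigma$ in the class. The *implementability problem* asks whether a given formula has such a chain. The *bounded* problem also limits the number of states.

For $\delta=0$ this is the setting of [3]. Static sources correspond to the uncertain Markov chains of [19], and adaptive sources are those of [18]. One source determines all probabilities in the formula, as a strategy does in [4]. This differs from the interval semantics in which a separate worst case is taken for each operator.

▶ **Theorem 7.** *From a Turing machine $T$ one can compute an open formula $\phi$ with the following properties.*

1. *If $T$ does not halt, then $\phi$ has no model.*
2. *If $T$ halts, then for all $0\le\delta<\frac12$ and $m\in\mathbb N$ some coin chain implements $\phi$ against all sources of bias $\delta$ with look-back $m$. This chain has no hidden states and is acyclic apart from its absorbing states. For some $\eta>0$, which may depend on $T$, $\delta$ and $m$, it also implements $\phi$ against all adaptive sources of bias $\eta$.*

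The proof occupies Sections 4 and 5. Call a formula *highly tolerant* if it has the implementations described in item 2. The next two statements are proved in the appendix.

▶ **Corollary 8.**

1. *Every set of satisfiable formulas that contains all highly tolerant open formulas is $\Sigma^0_1$-hard.*
2. *For each rational $0\le\delta<\frac12$, implementability against static sources of bias $\delta$ is $\Sigma^0_1$-complete, and the bounded problem is decidable.*
3. *No total computable function of $\phi$ bounds the number of states of a smallest model of $\phi$ for all highly tolerant open formulas $\phi$.*

▶ **Proposition 9.** *A PCTL formula is implementable against the static sources of some positive bias if, and only if, it is implementable against the adaptive sources of some positive bias. This property is $\Sigma^0_1$-complete.*

The two kinds of source behave very differently once the bias is prescribed. Let $\mathcal C_2$ be the coin chain with two real states in which a proposition $c$ displays the outcome of the last toss.

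▶ **Theorem 10.** *From a PCTL formula $\psi$ and a rational $0<\gamma\le\frac14$ one can compute a PCTL formula $\phi$ over the single proposition $c$ with the following properties.*

1. *If $\psi$ is unsatisfiable, then $\mathcal C_2$ implements $\phi$ against the adaptive sources of bias $\frac12-\gamma$.*
2. *If $\psi$ is satisfiable, then no coin chain implements $\phi$ against the adaptive sources of bias $\gamma$.*

*For each rational $0<\delta<\frac12$, implementability against adaptive sources of bias $\delta$ is therefore $\Pi^1_1$-complete. So is the bounded problem, for each bound $b\ge2$.*

This is proved in Section 6.

## 4 Reduction from probabilistic automata

We use probabilistic automata with states $1,\dots,d$, initial state $1$ and alphabet $\Sigma$. On reading $a$ in state $i$, the automaton moves to $l(a,i)$ or to $r(a,i)$, each with probability $\frac12$. These two states may coincide. The transition matrix $A_a$ thus satisfies

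$$(A_ax)_i=\tfrac12\big(x_{l(a,i)}+x_{r(a,i)}\big).$$

Let $f_i=1$ for accepting states and $f_i=-1$ for the others. Let the row vector $\pi_w$ be the distribution after reading $w$, so that $\pi_{wa}=\pi_wA_a$. The automaton is *positive* if it accepts some word with probability strictly above $\frac12$, that is, if $\pi_wf>0$ for some $w$.

▶ **Theorem 11** ([15]; for this form see [10, 17]). *From a Turing machine one can compute a probabilistic automaton with transition probabilities in $\{0,\frac12,1\}$ that is positive if, and only if, the machine halts.*

Fix such an automaton. We construct an open formula $\psi$ that is satisfiable exactly when the automaton is positive.

### 4.1 The formula

We use the labels

$$\mathsf{wait},\qquad\mathsf{spare},\qquad\mathsf{main}_{k,a},\qquad\mathsf{leaf}_{k,i,j},$$

where $k\in\mathbb Z_3$ is a *colour*, $a\in\Sigma\cup\{\mathsf{end}\}$, $0\le i\le d$ and $j\in\{0,1\}$. Each label has its own atomic proposition. In formulas, a label stands for the conjunction saying that this proposition holds and the others do not. Labels are thus mutually exclusive in every Markov chain.

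Let $\mathsf{main}_k$ be the disjunction of the labels $\mathsf{main}_{k,a}$, and let $\mathsf{leaf}$ be the disjunction of all leaf labels. Put

$$\kappa:=\frac1{6d},\qquad \mathsf{other}_{k,i}:=\mathsf{spare}\vee\bigvee_{i'\ne i,\ j}\mathsf{leaf}_{k,i',j},\qquad \alpha\leadsto\beta:=(\mathsf{wait}\vee\alpha)\,\mathcal U\,\beta .$$

The intended model is a line of main states that spells a word. Each main state stores a vector, whose $i$th entry is the probability of moving to a leaf with index $i$. The following formulas relate this vector to the next one. For $a\in\Sigma$, $1\le i\le d$ and $j\in\{0,1\}$, define

$$\tau_{k,a,i,j}:=(\mathsf{main}_k\vee\mathsf{main}_{k+1})\leadsto\big(\mathsf{other}_{k,i}\vee\mathsf{leaf}_{k+1,l(a,i),j}\vee\mathsf{leaf}_{k+1,r(a,i),1-j}\big),$$

and then

$$\begin{aligned}
\mathsf{step}_{k,a}&:=\mathbb P_{>1/2}(\mathsf{main}_k\leadsto\mathsf{main}_{k+1})\wedge\bigwedge_{1\le i\le d,\ j}\mathbb P_{>(1-\kappa)/2}\,\tau_{k,a,i,j},\\
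\mathsf{step}_{k,\mathsf{end}}&:=\bigwedge_{1\le i\le d}\mathbb P_{>1-\kappa-\kappa f_i/2}(\mathsf{main}_k\leadsto\mathsf{other}_{k,i}),\\
\mathsf{good}&:=\bigvee_{k}\ \bigvee_{a\in\Sigma\cup\{\mathsf{end}\}}(\mathsf{main}_{k,a}\wedge\mathsf{step}_{k,a}).
\end{aligned}$$

Our formula is

$$\psi:=\mathsf{main}_0\wedge\mathbb P_{>2\kappa}\big(\mathsf{main}_0\leadsto(\mathsf{spare}\vee\mathsf{leaf}_{0,1,0}\vee\mathsf{leaf}_{0,1,1})\big)\wedge\mathbb P_{>1-\kappa}(\mathsf{good}\leadsto\mathsf{leaf}).$$

The last conjunct allows failures of total probability below $\kappa$. Moving to $\mathsf{spare}$ counts as a failure but helps with the middle conjunct. A model that spends part of this allowance on main states that are not good has less of it left for $\mathsf{spare}$.

### 4.2 The model

Suppose that $\pi_wf>0$ for $w=a_0\cdots a_{n-1}$, and put $a_n=\mathsf{end}$. For a small $\varepsilon>0$ and $0\le h\le n$, let

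$$x^h:=(\kappa-\varepsilon)\mathbf 1+2^{h-n-1}\kappa\,A_{a_h}\cdots A_{a_{n-1}}f ,$$

where $\mathbf 1$ is the all-ones vector. All entries lie in $[\kappa/2-\varepsilon,\,3\kappa/2]$.

The chain $\mathcal N$ has an absorbing state for $\mathsf{spare}$ and for each leaf label, together with states $s_0,\dots,s_n$. The state $s_h$ is labelled $\mathsf{main}_{k,a_h}$, where $k=h\bmod 3$. It moves

- to each $\mathsf{leaf}_{k,i,j}$ with $i\ge1$, with probability $x^h_i/2$;
- to $s_{h+1}$ with probability $p=\frac12+\frac\varepsilon4$, if $h<n$;
- to $\mathsf{spare}$ with probability $\kappa-\varepsilon$, if $h=0$;
- to $\mathsf{leaf}_{k,0,0}$ with the remaining probability.

The first three items add up to at most $\frac14+p+\frac16$, so $\mathcal N$ is well defined for small $\varepsilon$.

We will need approximate versions of $\mathcal N$. A *$\zeta$-copy* of $\mathcal N$ is a Markov chain with a label-preserving map from its states not labelled $\mathsf{wait}$ to the states of $\mathcal N$, subject to the following condition. From any state mapped to $s_h$, a next state not labelled $\mathsf{wait}$ is reached almost surely, and the distribution of its image is supported on the successors of $s_h$ and lies within $\zeta$ of $\mathbf P_{\mathcal N}(s_h,\cdot)$.

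▶ **Lemma 12.** *If the automaton is positive, then there are $\varepsilon,\zeta\in(0,1)$ such that, in every $\zeta$-copy of $\mathcal N$, every state mapped to $s_0$ satisfies $\psi$.*

**Proof.** We first check $\mathcal N$ itself. For $h<n$, the probability of $\tau_{k,a_h,i,j}$ at $s_h$ is

$$1-p-x^h_i+p\,(A_{a_h}x^{h+1})_i .$$

With $\frac12$ in place of $p$, this equals $\frac{1-\kappa}2+\frac\varepsilon2$. Raising $p$ by $\frac\varepsilon4$ lowers it by at most $\frac\varepsilon4$. Since also $p>\frac12$, the state $s_h$ is good. At $s_n$, the $i$th path formula of $\mathsf{step}_{k,\mathsf{end}}$ has probability $1-x^n_i=1-\kappa-\kappa f_i/2+\varepsilon$, so $s_n$ is good too.

At $s_0$, the two outermost path formulas of $\psi$ have probabilities

$$2\kappa-2\varepsilon+2^{-n-1}\kappa\,\pi_wf\qquad\text{and}\qquad1-\kappa+\varepsilon .$$

Both exceed their thresholds when $\varepsilon$ is small. Fix such an $\varepsilon$.

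In a $\zeta$-copy, take a path from a state mapped to $s_h$. Delete its waiting states, cut it at the first leaf or spare state, and map it to $\mathcal N$. The resulting trace has at most $n+1$ steps, so its distribution is within $(n+1)\zeta$ of the corresponding distribution in $\mathcal N$. The trace determines the truth of every path formula in the $\mathsf{step}$ formulas. The finitely many inequalities above are strict, so all main states of the copy are good when $\zeta$ is small. The trace then also determines the two outermost path formulas of $\psi$, and the same estimate applies to them. ◀

### 4.3 Arbitrary models

▶ **Lemma 13.** *If some state of some Markov chain satisfies $\psi$, then the automaton is positive.*

**Proof.** Let $s$ be any state of the chain that satisfies some $\mathsf{main}_k$. The *exit* of a path from $s$ is its first state, if any, that satisfies neither $\mathsf{wait}$ nor $\mathsf{main}_k$. We divide the paths from $s$ into four classes.

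- The exit is a main state $t$ of colour $k+1$. Write $\mu_s(t)$ for the probability of exit $t$, and $p(s)=\sum_t\mu_s(t)$.
- The exit is a leaf of colour $k$. Write $y_{i,j}(s)$ for the probability that it satisfies $\mathsf{leaf}_{k,i,j}$.
- The exit is a leaf of colour $k+1$.
- The exit is any other state, or there is no exit. Write $e(s)$ for the probability of this class, and $o(s)\le e(s)$ for the probability that the exit satisfies $\mathsf{spare}$.

Let $F(s)$ be the probability that a path from $s$ violates $\mathsf{good}\leadsto\mathsf{leaf}$. For $1\le i\le d$, put

$$Y_i(s):=y_{i,0}(s)+y_{i,1}(s)+e(s)\in[0,1],\qquad Z_i(s):=Y_i(s)-F(s)-\kappa .$$

By these definitions,

$$\Pr{}^s(\text{the exit satisfies }\mathsf{other}_{k,i}\text{ or is a leaf of colour }k+1)=1-p(s)-Y_i(s)+o(s).\tag{1}$$

No leaf occurs before the exit. A path therefore violates $\mathsf{good}\leadsto\mathsf{leaf}$ if its exit is a spare state, or if its exit is a main state and the suffix from there violates that formula. Hence

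$$F(s)\ge o(s)+\sum_t\mu_s(t)F(t).\tag{2}$$

We bound $Z(s)$ in two cases.

*Case 1: $s$ is not good, or its letter is $\mathsf{end}$.* We claim that

$$Z_i(s)\le\kappa f_i/2.\tag{3}$$

If $s$ is not good, then $F(s)=1$, and so $Z_i(s)\le-\kappa$. Otherwise $\mathsf{step}_{k,\mathsf{end}}$ and (1) give $Y_i(s)-o(s)<\kappa+\kappa f_i/2$, while (2) gives $F(s)\ge o(s)$.

*Case 2: $s$ is good and has a letter $a\in\Sigma$.* We claim that

$$Z_i(s)\le\frac12\sum_t\frac{\mu_s(t)}{p(s)}\,\big(A_aZ(t)\big)_i.\tag{4}$$

Let $t$ be a main state of colour $k+1$. A path from $t$ violates $\tau_{k,a,i,j}$ if its exit is a main state or a leaf of colour $k+2$. It also does so if its exit is a leaf of colour $k+1$ other than the two named in that formula. Thus

$$\Pr{}^t(\tau_{k,a,i,j})\le e(t)+y_{l(a,i),j}(t)+y_{r(a,i),1-j}(t).$$

The average of the right-hand side over $j\in\{0,1\}$ is $(A_aY(t))_i$.

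A path from $s$ that satisfies $\tau_{k,a,i,j}$ either belongs to the event in (1), or exits at a main state of colour $k+1$ and satisfies $\tau_{k,a,i,j}$ from there. Averaging the two constraints in $\mathsf{step}_{k,a}$ for this $i$ gives

$$\frac{1-\kappa}2<1-p(s)-Y_i(s)+o(s)+\sum_t\mu_s(t)\,\big(A_aY(t)\big)_i .$$

Together with (2), this yields

$$Z_i(s)<\frac{1-\kappa}2-\sum_t\mu_s(t)\Big[1-\big(A_aY(t)\big)_i+F(t)\Big].$$

Each bracket is nonnegative, and $p(s)>\frac12$ because $s$ is good. The inequality therefore remains true with $\mu_s(t)/(2p(s))$ in place of $\mu_s(t)$. As $A_a$ is stochastic, the bracket equals $1-\kappa-(A_aZ(t))_i$. This proves (4).

Now suppose that the automaton is not positive. Let $V$ be the supremum of $\pi_wZ(s)$ over all words $w$ and all main states $s$. It is finite because $Z$ is bounded. In Case 1, (3) gives $\pi_wZ(s)\le\frac\kappa2\pi_wf\le0$. In Case 2, (4) and $\pi_wA_a=\pi_{wa}$ give $\pi_wZ(s)\le V/2$. Hence $V\le\max(0,V/2)$, which forces $V\le0$. For the empty word, this says that $Z_1(s)\le0$ at every main state.

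A state $s$ satisfying $\psi$, however, has $Y_1(s)>2\kappa$ and $F(s)<\kappa$. Thus $Z_1(s)>0$, a contradiction. ◀

Since $\mathcal N$ is a copy of itself, Lemmas 12 and 13 already show that finite and general satisfiability are undecidable for open formulas with two nested levels of probabilistic operators.

## 5 Implementation with imperfect coins

The accuracy $\zeta$ in Lemma 12 may be tiny, while the bias $\delta$ may be close to $\frac12$. Von Neumann's method of removing bias is unavailable, since no two tosses need have the same probability. Instead we provide many candidates for each state of $\mathcal N$, arranged so that they cannot all be inaccurate.

### 5.1 Networks

A *network* over a finite set $E$ is a finite directed acyclic graph whose sinks are the elements of $E$ and whose other nodes, called *inner* nodes, each have a $0$-successor and a $1$-successor. A *$\delta$-assignment* $b$ gives each inner node $z$ a probability $b_z\in[\frac12-\delta,\frac12+\delta]$ of taking its $1$-successor. Let $\nu^b_z$ be the distribution of the sink reached from $z$.

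▶ **Lemma 14.** *Let $\mu$ be a distribution with finite support $E$, let $\delta<\frac12$, and let $\zeta>0$. There is a network over $E$ in which, for every $\delta$-assignment $b$, some node $z$ has $\nu^b_z$ within $\zeta$ of $\mu$.*

**Proof.** We define the *bisection of depth $r$* between two nodes $x$ and $y$. For $r=0$ it adds nothing. For $r>0$ it adds a node $z$ with successors $x$ and $y$, followed by bisections of depth $r-1$ between $x$ and $z$ and between $z$ and $y$.

Under any $\delta$-assignment, $x$, $y$ and the added nodes have distributions of the form $(1-t)\nu^b_x+t\nu^b_y$. Each added node divides the interval between the coefficients of its successors into two parts, each at most $\frac12+\delta$ times as long. The coefficients $t$ therefore cut $[0,1]$ into intervals of length at most $(\frac12+\delta)^r$.

We now use induction on $|E|$. If $|E|=1$, the sink itself suffices. Otherwise pick $y\in E$, and let $\mu'$ be $\mu$ conditioned on $E\setminus\{y\}$. Take a network for $\mu'$ with accuracy $\zeta/2$. Between each of its nodes and $y$, add a bisection of a depth $r$ with $(\frac12+\delta)^r\le\zeta/2$.

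Given $b$, some old node $x$ has $\nu^b_x$ within $\zeta/2$ of $\mu'$. Among $x$, $y$ and the nodes added between them, one has a coefficient within $\zeta/2$ of $\mu(y)$. Its distribution is within $\zeta$ of $\mu$. ◀

### 5.2 The coin chain

Assume that the automaton is positive. Take $\mathcal N$ and $\zeta$ from Lemma 12, and fix $\delta$ and $m$. All states below are real, and all networks come from Lemma 14 with accuracy $\zeta/2$.

**Candidates.** Start with the absorbing states of $\mathcal N$. We construct sets $C_n,\dots,C_0$ of *candidates*, in this order.

For $h=n$, take one network for $\mathbf P_{\mathcal N}(s_n,\cdot)$. For $h<n$, take a separate network for $\mathbf P_{\mathcal N}(s_h,\cdot)$ for each $t\in C_{h+1}$, using $t$ in place of the sink $s_{h+1}$. Label the inner nodes $\mathsf{wait}$. For every node $z$ of each of these networks, add to $C_h$ a new state that has the label of $s_h$ and has $z$ as both of its successors.

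Finally, add a binary tree of waiting states that leads from a new initial state to all members of $C_0$. Let $B$ be the number of states so far, and put $\xi:=\zeta/(2B)$.

**Corridors.** Lemma 14 needs an inner node to have the same bias however it is reached. Two modifications ensure this approximately. Choose $J\ge1$ with

$$\big(1-(1-2\delta)^m\big)^J\le\xi .$$

In front of each inner node $z$ of each network, insert a line of $mJ$ waiting states that ignore their tosses. Redirect all edges into $z$ to the entrance of this *corridor*. If $m=0$, the entrance is $z$ itself.

Then subdivide edges by further waiting states that ignore their tosses, until all paths from the initial state to any given non-absorbing state have the same length. This is possible because the non-absorbing states form an acyclic graph. Call the resulting coin chain $\mathcal C$.

▶ **Lemma 15.** *Let $\sigma$ have bias $\delta$ and look-back $m$, or let it be adaptive with bias $\xi$. Then there is a $\delta$-assignment $b$ with the following property. Given any history ending at the entrance of the corridor of an inner node $z$, the toss at $z$ gives $1$ with a probability within $\xi$ of $b_z$.*

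**Proof.** In the adaptive case, take $b_z=\frac12$.

In the other case, consider two histories that end at the entrance. They have the same length, and their continuations visit the same states at the same times up to $z$. Couple the continuations so that each pair of tosses agrees with the largest possible probability, which is at least $1-2\delta$. After $m$ consecutive agreements, the source treats both continuations alike, so they agree up to and including the toss at $z$.

The corridor contains $J$ disjoint groups of $m$ tosses. The tosses at $z$ thus differ with probability at most $(1-(1-2\delta)^m)^J\le\xi$. Let $b_z$ be the probability obtained from one fixed history. It is an average of values of $\sigma$, and so lies in $[\frac12-\delta,\frac12+\delta]$. ◀

### 5.3 Proof of Theorem 7

Apply Theorem 11 to $T$, construct $\psi$ as in Section 4.1, and put

$$\phi:=\mathbb P_{>0}(\Diamond\psi).$$

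This formula is open. If $T$ does not halt, then it has no model by Lemma 13.

If $T$ halts, take the chain $\mathcal C$ above and $\eta:=\xi$. Let $\sigma$ be a source of either kind, and let $b$ be given by Lemma 15. By Lemma 14, some candidate $c_n\in C_n$ is attached to a node whose distribution under $b$ is within $\zeta/2$ of $\mathbf P_{\mathcal N}(s_n,\cdot)$. Having chosen $c_{h+1}$, choose $c_h\in C_h$ in the same way from the network built for $c_{h+1}$. The only main states reachable from $c_0$ are among $c_0,\dots,c_n$.

Consider any history ending in $c_h$, and let $z$ be the node to which $c_h$ is attached. At most $B$ inner nodes are visited before the next state not labelled $\mathsf{wait}$. Coupling their tosses one at a time with those prescribed by $b$, Lemma 15 shows that the distribution of that state is within $B\xi=\zeta/2$ of $\nu^b_z$.

The part of $\mathcal C[\sigma]$ below any history ending in $c_0$ is therefore a $\zeta$-copy of $\mathcal N$, in which histories ending in $c_h$ are mapped to $s_h$. By Lemma 12, every history ending in $c_0$ satisfies $\psi$. Such a history has positive probability, so $\mathcal C[\sigma]\models\phi$. ◀

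For static sources, the threshold $0$ in $\phi$ is inessential. Redirect the absorbing states of $\mathcal C$ to its initial state. This does not affect $\psi$ at $c_0$, because all its path formulas are decided by the first leaf or spare state. The reachable part of the chain is now strongly connected, so almost every run visits a state satisfying $\psi$ infinitely often.

## 6 Adaptive sources

We now prove Theorem 10. Fix $\gamma$ and an arbitrary PCTL formula $\psi$ over a finite set $AP$ of propositions. The formula $\phi$ will demand that $c$ behave randomly, and that the probabilities of $c$ do not encode a model of $\psi$.

### 6.1 The formula

Let $K\ge2$ exceed all step bounds in $\psi$. A *tag* is either $\mathsf{blank}$ or a pair in $\mathbb Z_K\times2^{AP}$. Number the tags $0,\dots,\ell-1$, and choose an integer $D\ge\ell/\gamma^2$. In a Markov chain over $\{c\}$, the tag of a state $s$ is the one numbered

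$$\big\lfloor D\cdot\Pr{}^s(\bigcirc c)\big\rfloor\bmod\ell .$$

Each tag is defined by a Boolean combination of formulas $\mathbb P_{\ge j/D}(\bigcirc c)$, so we may use tags as formulas. Let $\mathsf{mark}_k$ say that the tag is a pair with first component $k$. A state is *marked* if its tag is not $\mathsf{blank}$. Define

$$\mathsf{wf}:=\mathsf{mark}_0\wedge\mathbb P_{=1}\Box\bigwedge_k\Big(\mathsf{mark}_k\to\mathbb P_{=1}\bigcirc\mathbb P_{=1}(\mathsf{blank}\ \mathcal U\ \mathsf{mark}_{k+1})\Big).$$

In a model of $\mathsf{wf}$, the reachable marked states form a Markov chain, which we call the *decoded chain*. A transition leads to the next marked state, and the label of a state is the second component of its tag.

We translate each subformula $\chi$ of $\psi$ into a formula $\chi^\dagger$. For $a\in AP$, let $a^\dagger$ be the disjunction of the tags whose second component contains $a$. The translation commutes with the Boolean connectives, and

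$$\begin{aligned}
(\mathbb P_{\bowtie\lambda}\bigcirc\chi)^\dagger&:=\bigvee_k\Big(\mathsf{mark}_k\wedge\mathbb P_{\bowtie\lambda}\big((\mathsf{blank}\vee\mathsf{mark}_k)\ \mathcal U\ (\mathsf{mark}_{k+1}\wedge\chi^\dagger)\big)\Big),\\
(\mathbb P_{\bowtie\lambda}(\chi_1\,\mathcal U\,\chi_2))^\dagger&:=\mathbb P_{\bowtie\lambda}\big((\mathsf{blank}\vee\chi_1^\dagger)\ \mathcal U\ (\neg\mathsf{blank}\wedge\chi_2^\dagger)\big),\\
(\mathbb P_{\bowtie\lambda}(\chi_1\,\mathcal U^{\le n}\chi_2))^\dagger&:=\bigvee_k\Big(\mathsf{mark}_k\wedge\mathbb P_{\bowtie\lambda}\big((\mathsf{blank}\vee(\chi_1^\dagger\wedge\neg\mathsf{mark}_{k+n}))\ \mathcal U\ (\neg\mathsf{blank}\wedge\chi_2^\dagger)\big)\Big).
\end{aligned}$$

▶ **Lemma 16.** *In a model of $\mathsf{wf}$, a reachable marked state satisfies $\chi^\dagger$ if, and only if, it satisfies $\chi$ in the decoded chain.*

**Proof.** We use induction on $\chi$. On almost every path from such a state satisfying $\mathsf{mark}_k$, the marked states have first components $k,k+1,k+2,\dots$ in turn. For $n<K$, the first state satisfying $\mathsf{mark}_{k+n}$ is therefore the one at position $n$ of the decoded path. Blank states satisfy the left argument, and violate the right argument, of each of the three displayed until formulas. Each of these formulas thus holds on such a path exactly when the original path formula holds on the decoded path. ◀

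We put

$$\mathsf{random}:=\mathbb P_{=1}\Box\big(\mathbb P_{\ge\gamma}(\bigcirc c)\wedge\mathbb P_{\le1-\gamma}(\bigcirc c)\big),\qquad\phi:=\mathsf{random}\wedge\neg(\mathsf{wf}\wedge\psi^\dagger).$$

### 6.2 The source

▶ **Lemma 17.** *Suppose that $\psi$ is satisfiable and that the coin chain $\mathcal C$ satisfies $\mathsf{random}$ under the fair source. Then $\mathcal C[\sigma]\models\mathsf{wf}\wedge\psi^\dagger$ for some adaptive source $\sigma$ of bias $\gamma$.*

**Proof.** We first show that the source can give any real history $w$ any tag. This uses the reweighting argument of [16].

Call $v$ a *block* if $wv$ is the first real history after $w$. Under fair tosses, the blocks that lead to a state labelled $c$ have a total probability $x\in[\gamma,1-\gamma]$. Since $\ell/D\le\gamma^2$, some $x'\in[x,x+\gamma^2]$ encodes the desired tag. Give these blocks the weight $x'/x$, and the other blocks the weight $(1-x')/(1-x)$. All weights lie in $[1-\gamma,1+\gamma]$, and their mean under fair tosses is $1$.

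For a prefix $u$ of a block, let $G(u)$ be the expected weight under fair tosses, conditioned on $u$. For proper prefixes $u$, set

$$\sigma(wu):=\frac{G(u1)}{2G(u)}=\frac{G(u1)}{G(u0)+G(u1)}\in\Big[\frac{1-\gamma}2,\frac{1+\gamma}2\Big].$$

The product of the toss probabilities along a block $v$ telescopes to $2^{-|v|}G(v)$. Hence $\bigcirc c$ has probability $x'$ at $w$, as required. Moreover, every successor of $w$ has probability at most $\max(x',1-x')\le1-\gamma+\gamma^2<1$. Different real histories use disjoint sets of values of $\sigma$, so their tags can be chosen independently.

Let $\mathcal M$ be a model of $\psi$. We choose the tags from the root downwards, and associate a state of $\mathcal M$ with each marked history. The second component of its tag is the label of that state. The empty history is marked, with first component $0$, and is associated with the initial state of $\mathcal M$.

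Suppose that a marked history $w$ has first component $k$ and is associated with $q$. We select the next marked histories by the interval algorithm of Han and Hoshi [11]. Partition $[0,1)$ into half-open intervals $I_{q'}$ of lengths $\mathbf P_{\mathcal M}(q,q')$, and give $w$ the interval $[0,1)$. Once the tag of a history is fixed, so are its outgoing probabilities, and we partition its interval among its successors in proportion to them. If the interval of a successor is contained in some $I_{q'}$, we mark that successor with first component $k+1$, associate it with $q'$, and restart the procedure there. Otherwise we tag it $\mathsf{blank}$ and continue subdividing.

The intervals shrink geometrically. Every interior point of $I_{q'}$ therefore determines a path whose next marked history is associated with $q'$. This event thus has probability at least $\mathbf P_{\mathcal M}(q,q')$. These lower bounds sum to $1$, so they are equalities.

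It follows that $\mathcal C[\sigma]\models\mathsf{wf}$ and that the decoded chain is bisimilar to $\mathcal M$. Lemma 16 gives $\mathcal C[\sigma]\models\psi^\dagger$. ◀

### 6.3 Proof of Theorem 10

If $\psi$ is unsatisfiable, then so is $\mathsf{wf}\wedge\psi^\dagger$, by Lemma 16. The chain $\mathcal C_2$ satisfies $\mathsf{random}$ under every source of bias $\frac12-\gamma$, which proves item 1. If $\psi$ is satisfiable, then every coin chain violates $\phi$, either under the fair source or under the source from Lemma 17. This proves item 2.

Satisfiability of PCTL over finite or countable Markov chains is $\Sigma^1_1$-hard [8]. Taking $\gamma=\min(\delta,\frac12-\delta)$ therefore gives $\Pi^1_1$-hardness, with or without a bound $b\ge2$.

For membership, $\mathcal C$ implements a formula exactly when, for every source of bias $\delta$ and every correct assignment of truth values to pairs of a real history and a subformula, the formula is assigned true at the empty history. Correctness is an arithmetical condition on codes of the source and the assignment, because each path probability is a countable sum over finite paths. This is a $\Pi^1_1$ statement, and $\Pi^1_1$ is closed under the number quantifier that ranges over $\mathcal C$. ◀

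## 7 Conclusion

The undecidability of PCTL satisfiability needs neither equalities, nor almost-sure invariants, nor accurate coins. Unsatisfiable formulas cannot be separated by an algorithm from formulas whose finite implementations withstand any prescribed bias below $\frac12$ and any prescribed look-back. Against adaptive sources of a prescribed positive bias, even the bounded problem is $\Pi^1_1$-complete.

One question remains open. In Theorem 7 the tolerated adaptive bias depends on the formula, and in Theorem 10 the negative instances are not unsatisfiable. We do not know whether implementability against adaptive sources of a fixed positive bias implies a computable bound on the size of a smallest model.

## A Proof of Corollary 8

**Proof.** Item 1 is immediate from Theorem 7. It gives the hardness in item 2, since static sources have look-back $0$.

Fix a finite labelled graph, possibly with hidden states, and treat its positive transition probabilities as variables. Once the sets of states satisfying the arguments of a path formula are fixed, its probability at each state is a computable rational function of these variables. By taking a disjunction over all possible satisfaction sets of the subformulas, we can express that $\phi$ holds in the first-order theory of the reals, which is decidable.

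Under a static source, $\mathcal C[\sigma]$ is bisimilar to the finite chain on the real states of $\mathcal C$. We can therefore decide whether a given coin chain implements $\phi$ against the static sources of bias $\delta$. This completes item 2.

We can likewise decide whether $\phi$ has a model with at most a given number of states and arbitrary real probabilities. A computable bound as in item 3 would then decide halting through Theorem 7. ◀

## B Proof of Proposition 9

**Proof.** Static sources are a special case of adaptive ones, which gives one direction. For the other, let $\mathcal C$ implement $\phi$ against the static sources of some bias $\delta>0$. Identify a static source with a vector $b\in(0,1)^S$, where $S$ is the set of states of $\mathcal C$.

We process the subformulas of $\phi$ from the inside out. We maintain a nonempty open box $U\subseteq(\frac12-\delta,\frac12+\delta)^S$ on which the satisfaction sets of the processed subformulas are constant.

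Consider a subformula $\mathbb P_{\bowtie\lambda}\tau$. With the satisfaction sets of the arguments of $\tau$ held fixed, the probability of $\tau$ at a real state $s$ is a rational function $g_s$ on $(0,1)^S$. If $g_s$ is not identically zero, take a shortest sequence of tosses that witnesses $\tau$ from $s$. It does not toss at any state twice, since otherwise a loop could be removed. Biasing these tosses towards the required outcomes makes $g_s$ tend to $1$. Hence $g_s$ is identically $0$, identically $1$, or nonconstant. Shrink $U$ so that $g_s-\lambda$ has a constant nonzero sign on $U$ for each nonconstant $g_s$.

At the end, choose a dyadic point of $U$, and simulate each of its coordinates by a finite tree of fair tosses through hidden states. The resulting coin chain $\mathcal C'$ satisfies $\phi$ under the fair source. Moreover, each path probability at each real state differs from its threshold or belongs to $\{0,1\}$.

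We claim that, for all sufficiently small $\eta>0$ and every adaptive source of bias $\eta$, a subformula has the same truth value at a real history $w$ as it has at $s(w)$ under the fair source. We use induction on the subformula.

Suppose that the claim holds for the arguments of $\tau$. The truth of $\tau$ from $w$ is then the event that a fixed finite automaton, depending only on $s(w)$ and reading the subsequent tosses, reaches an absorbing accepting state. Call a state of this automaton rejecting if acceptance is unreachable from it. There are constants $C$ and $\rho<1$ such that, under every source of bias $\frac14$, the automaton has neither accepted nor rejected after $n$ tosses with probability at most $C\rho^n$.

If the fair probability of $\tau$ is $0$, then no accepting state is reachable. If it is $1$, then no rejecting state is reachable. In both cases the probability is the same under every source of bias $\eta\le\frac14$. In the remaining cases, coupling the first $n$ tosses shows that it differs from the fair probability by at most $n\eta+C\rho^n$. Choosing first $n$ and then $\eta$ makes this smaller than the distance to the threshold. There are finitely many states and subformulas, so the claim follows. Thus $\mathcal C'$ implements $\phi$ against the adaptive sources of some positive bias.

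The static form of the property is in $\Sigma^0_1$: enumerate coin chains and positive rational biases, and apply the test from Appendix A. Hardness follows from Theorem 7. ◀
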